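# THE DIMENSION THAT A LOW-DIMENSIONAL SDP RELAXATION NEEDS TO APPROXIMATE THE CLASSICAL SDP BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns quadratic programs with $m$ convex quadratic constraints and an objective with $r$ negative eigenvalues. Zhou and Deng relax them by splitting each Hessian separately and lifting $r$ linear forms to one matrix variable. We ask how many forms a relaxation of this kind must lift, in the worst case, to stay within relative error $\epsilon$ of the classical semidefinite programming (SDP) bound for every linear term of the objective. For fixed $m\ge2$ the answer is $\Theta(r\log^{2m-2}(1/\epsilon))$, with no dependence on the number of variables or the conditioning. For large $m$ and $m^{-2}\le\epsilon\le10^{-3}$, the best bound of the form $Kr$ has $\log K$ of order $(m/\epsilon)^{1/3}$, up to a factor $\log^2m$. When additional linear constraints are allowed, one negative eigenvalue can already force $\exp(\Omega(m^{1/7}))$ forms for each $\epsilon<1/24$. The classical SDP relaxation is exact on all instances used for the lower bounds.

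## 1. Introduction.

The subject of this paper is the problem

$$
\begin{aligned}
\min\quad & f(x)=x^TPx+p^Tx,\\
\text{s.t.}\quad & g_i(x)=x^TQ_ix+q_i^Tx-c_i\le0,\quad i=1,\dots,m,\\
& x\in\mathcal X,
\end{aligned}\tag{QCQP}
$$

where $P$ is symmetric with $r$ negative eigenvalues, each $Q_i$ is positive semidefinite, and $\mathcal X\subseteq\mathbb R^n$ is a polyhedron. The linear constraints defining $\mathcal X$ are not counted in $m$. We assume that the feasible region $\mathcal F$ is bounded and that some point of $\mathcal X$ makes every $g_i$ negative.

The classical SDP relaxation of (QCQP) underlies branch-and-bound methods such as that of Lu et al. [11], but it has an $n\times n$ matrix variable. Kim and Kojima [9] proposed cheaper second-order cone programming (SOCP) relaxations. Zheng et al. [15] studied bounds from difference of convex decompositions, and Burer et al. [6] introduced mixed SOCP-SDP relaxations. Building on [6, 15], Zhou and Deng [16] obtained a relaxation with a single $r\times r$ matrix variable. They showed that it keeps the classical bound when their change of variables gives the Hessians a common block structure. Their experiments favor it when there are few quadratic constraints.

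Other results on preserving the classical bound also need special structure, such as simultaneous diagonalizability [5] or a polyhedral set of multipliers [14]. The block-size lower bounds of Fawzi [8] and Averkov [2] concern exact representations of cones. These works do not say how large the matrix variable of [16] must be to guarantee a prescribed accuracy on general data.

We answer this question, allowing any choice of the lifted forms and of the decompositions. As in [16], the choice is made without reference to $p$. Let $k(r,m,\epsilon)$ be the worst-case number of forms needed for relative error $\epsilon$, as defined in Section 2, and put $K(m,\epsilon)=\sup_{r\ge1}k(r,m,\epsilon)/r$. We prove three estimates.

First, for $m\ge2$, $r\ge1$ and $0<\epsilon\le1/2$,

$$
\gamma_m\,r\log^{2m-2}(1/\epsilon)\ \le\ k(r,m,\epsilon)\ \le\ r\,\big(C\log(m/\epsilon)\big)^{2m-2},\tag{1}
$$

where $C$ is an absolute constant and $\gamma_m>0$ depends only on $m$. For two quadratic constraints, the right dimension is therefore $r\log^2(1/\epsilon)$ up to a constant factor.

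Second, for $m^{-2}\le\epsilon\le10^{-3}$,

$$
\frac1{4m}\,2^{(m/\epsilon)^{1/3}/36}\ \le\ K(m,\epsilon)\ \le\ \exp\big(C(m/\epsilon)^{1/3}\log^2m\big).\tag{2}
$$

At a fixed small error, the worst-case cost per negative eigenvalue is thus $\exp(m^{1/3+o(1)})$. The lower bounds in (1) and (2) hold with $\mathcal X=\mathbb R^n$. They survive the addition of the reformulation-linearization technique (RLT) constraints used at the root node in [16].

The example behind (2) has very large $r$. Our third estimate, whose example uses additional linear constraints, shows that superpolynomial growth also occurs for $r=1$. For $\epsilon<1/24$ and all sufficiently large $m$,

$$
k(1,m,\epsilon)\ \ge\ 2^{m^{1/7}/3}.\tag{3}
$$

Several ideas are borrowed. Piecewise polynomial approximation on dyadic boxes, with the resulting exponent $2m-2$, appears in the upper bound of Cohen et al. [7] for high-contrast diffusion equations, which builds on [3]. We apply it to an invariant subspace of an indefinite pencil and convert the approximation into a valid relaxation. The cube root in the upper bound of (2) balances enumeration against polynomial degree, as in Klivans and Servedio [10]. The example for (1) uses geometric nodes in the manner of Newman [13]. The examples for (2) and (3) treat decision trees as weighted networks, a device also found in span program constructions [4].

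Section 2 defines the relaxations and their accuracy. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

We write $A\bullet B=\operatorname{trace}(A^TB)$ and $Q(\lambda)=\sum_i\lambda_iQ_i$. For a nonnegative vector $\lambda$, $|\lambda|$ is the sum of its entries. The all-one vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or operator norm. The orthogonal projector onto a subspace $U$ is $\Pi_U$.

## 2. Low-dimensional SDP relaxations and their accuracy.

The classical relaxation of (QCQP) is

$$
\begin{aligned}
v_{\rm SDP}=\inf\quad & P\bullet X+p^Tx,\\
\text{s.t.}\quad & Q_i\bullet X+q_i^Tx-c_i\le0,\quad i=1,\dots,m,\\
& x\in\mathcal X,\quad X\succeq xx^T.
\end{aligned}\tag{SDP}
$$

A *splitting of dimension $k$* consists of $L\in\mathbb R^{k\times n}$ and symmetric $k\times k$ matrices $D_0,\dots,D_m$ such that

$$
B_0=P-L^TD_0L\succeq0,\qquad B_i=Q_i-L^TD_iL\succeq0\quad(i=1,\dots,m).
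$$

It gives the convex relaxation

$$
\begin{aligned}
v_{\rm low}=\inf\quad & x^TB_0x+D_0\bullet W+p^Tx,\\
\text{s.t.}\quad & x^TB_ix+D_i\bullet W+q_i^Tx-c_i\le0,\quad i=1,\dots,m,\\
& x\in\mathcal X,\quad W\succeq(Lx)(Lx)^T.
\end{aligned}\tag{LowSDP}
$$

The relaxation of [16] is a particular splitting of dimension $r$. Every splitting has $k\ge r$, because $L^TD_0L\preceq P$. Taking $W=LXL^T$ shows that $v_{\rm low}\le v_{\rm SDP}$.

With $Y=W-(Lx)(Lx)^T\succeq0$, the objective and constraint functions of (LowSDP) equal

$$
f(x)+D_0\bullet Y\qquad\text{and}\qquad g_i(x)+D_i\bullet Y.\tag{4}
$$

**Definition 2.1.** A splitting is *$\epsilon$-accurate* if, for every $p$ with $v_{\rm SDP}>-\infty$,

$$
v_{\rm SDP}-v_{\rm low}\le\epsilon\Big(\max_{\mathcal F}f-v_{\rm SDP}\Big).
$$

The number $k(r,m,\epsilon)$ is the least $k$ such that every problem with at most $m$ quadratic constraints and at most $r$ negative eigenvalues, in any number of variables, has an $\epsilon$-accurate splitting of dimension at most $k$.

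The splitting may depend on $\epsilon$ and on all the data except $p$.

## 3. An accurate relaxation whose dimension is independent of $n$.

Throughout this section, $0<\epsilon\le1/2$ and

$$
\eta=\frac{\epsilon}{4m}\le\frac18,\qquad \Lambda=\{\lambda\in\mathbb R^m_+:P+Q(\lambda)\succeq0\}.
$$

By adding copies of the constraint $-1\le0$, we may assume that there are exactly $m$ constraints.

### 3.1. Reduction to a matrix inequality.

Let $\bar x$ maximize $\sum_i\log(-g_i)$ on $\mathcal F$, and scale the constraints so that $g_i(\bar x)=-1$. For $x\in\mathcal F$ and $0<\tau<1$, convexity of the $g_i$ and optimality of $\bar x$ give $\sum_i\log(1-\tau-\tau g_i(x))\le0$. Dividing by $\tau$ and letting $\tau\to0$ yields

$$
\sum_ig_i(x)\ge-m\qquad(x\in\mathcal F).\tag{5}
$$

**Lemma 3.1.** *Suppose that symmetric matrices $A_0\preceq P$ and $0\preceq A_i\preceq Q_i$, $i=1,\dots,m$, have their ranges in a common subspace of dimension $k$, and that*

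$$
A_0+\sum_{i=1}^m\big(\lambda_i+4\eta|\lambda|\big)A_i\succeq0\qquad\text{for all }\lambda\in\Lambda.\tag{6}
$$

*Then there is an $\epsilon$-accurate splitting of dimension $k$.*

*Proof.* Let the rows of $L$ be an orthonormal basis of the subspace, and put $D_i=LA_iL^T$. Then $A_i=L^TD_iL$, so this is a splitting.

Suppose $v_{\rm SDP}$ is finite. By Slater's condition there is $\lambda\ge0$ such that

$$
f(x)+\sum_i\lambda_ig_i(x)+(P+Q(\lambda))\bullet(X-xx^T)\ge v_{\rm SDP}
$$

whenever $x\in\mathcal X$ and $X\succeq xx^T$. Hence $\lambda\in\Lambda$ and $f+\sum_i\lambda_ig_i\ge v_{\rm SDP}$ on $\mathcal X$. At $\bar x$ this gives $|\lambda|\le f(\bar x)-v_{\rm SDP}$.

Let $(x,W)$ be feasible for (LowSDP). Since $D_i\succeq0$ for $i\ge1$, (4) shows that $x\in\mathcal F$. By (6), feasibility and (5),

$$
f(x)+D_0\bullet Y\ \ge\ f(x)+\sum_i(\lambda_i+4\eta|\lambda|)g_i(x)\ \ge\ v_{\rm SDP}-\epsilon|\lambda|.\qquad\square
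$$

If $\Lambda$ is empty, the same duality argument shows that $v_{\rm SDP}=-\infty$ for all $p$. Any splitting of dimension $r$ is then accurate. Assume from now on that $\Lambda\ne\emptyset$.

We next normalize the matrices. Replace $x^TPx$ by the minimum of $(x+u)^TP(x+u)$ over $u\in\ker Q(\mathbf 1)$. This minimum is finite because $\Lambda\neq\emptyset$, and a minimizer can be chosen linear in $x$. The new form is at most the old one, has at most $r$ negative eigenvalues, and has the same set $\Lambda$. All the forms now descend to the quotient by $\ker Q(\mathbf 1)$.

If the new $P$ is positive semidefinite, take every $A_i=0$. Otherwise, note that the hypotheses of Lemma 3.1 are preserved by congruence and by scaling $P$ and $A_0$ together. We may therefore assume

$$
\sum_iQ_i=I,\qquad\lambda_{\min}(P)=-1.
$$

We let $r$ be the actual number of negative eigenvalues. Every $\lambda\in\Lambda$ now satisfies $|\lambda|\ge\|Q(\lambda)\|\ge1$.

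From a spectral decomposition $P=\sum_j\sigma_jv_jv_j^T$, define

$$
P_+=\sum_{\sigma_j\ge0}\min(\sigma_j,\eta^{-2})v_jv_j^T,\qquad
P_-=\sum_{\sigma_j<0}\max(-\sigma_j,2\eta)v_jv_j^T,
$$

and put $\hat P=P_+-P_-+\eta^6I$ and $R=\operatorname{range}P_-$. Then $P_+-P_-\preceq P$. The eigenvalues of $\hat P$ lie in $[-1,-\eta]$ on $R$ and in $[\eta^6,2\eta^{-2}]$ on $R^\perp$.

For a positive vector $\theta$, the matrix $T(\theta)=-Q(\theta)^{-1}\hat P$ is self-adjoint in the $Q(\theta)$ inner product and has $r$ positive eigenvalues. Let $E(\theta)$ be the span of their eigenvectors. This space is unchanged when $\theta$ is scaled, and $\hat P$ is negative definite on it. We say that a subspace $Z$ *covers* $\theta$ if

$$
\operatorname{dist}(z,Z)\le\eta^6\|z\|\qquad\text{for all }z\in E(\theta).
$$

**Lemma 3.2.** *Suppose that $Z\supseteq R$ covers every point of*

$$
\Theta=\{\theta:\ \theta_i\ge4\eta\text{ for all }i,\ |\theta|\le2\}.
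$$

*Then the hypotheses of Lemma 3.1 hold with $k\le m(m+1)\dim Z$.*

*Proof.* For $A\succeq0$, let $A[Z]=A^{1/2}\Pi_{A^{1/2}Z}A^{1/2}$, the usual Nyström approximation. It satisfies $0\preceq A[Z]\preceq A$, agrees with $A$ on $Z$, has range $AZ$, and increases with $Z$. Put

$$
U=P_+Z+\sum_iQ_iZ,\qquad A_0=P_+[Z]-P_-,\qquad A_i=Q_i[U].
$$

Since $\sum_iQ_i=I$, we have $R\subseteq Z\subseteq U\subseteq\sum_iQ_iU$. The last space contains the ranges of $A_0,\dots,A_m$ and has dimension at most $m(m+1)\dim Z$. The matrix $\sum_{i\ge1}A_i$ is positive semidefinite and acts as the identity on $U$, so

$$
\sum_{i\ge1}A_i\succeq\Pi_U.\tag{7}
$$

Fix $\lambda\in\Lambda$ and put $t=|\lambda|\ge1$. If $t>1/\eta$, then (6) follows from (7) and $A_0\succeq-\Pi_U$. Assume $t\le1/\eta$.

Write a vector as $a+b$, where $b$ is its component in the eigenspaces of $P$ with $\sigma_j>\eta^{-2}$. Using $P+Q(\lambda)\succeq0$, we get

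$$
\begin{aligned}
(a+b)^T(\hat P+Q(\lambda))(a+b)&\ge-2\eta\|a\|^2-2t\|a\|\|b\|+\eta^{-2}\|b\|^2\\
&\ge-(2\eta+\eta^2t^2)\|a\|^2\ \ge\ -3\eta t\|a+b\|^2.
\end{aligned}
$$

Thus $\theta=\lambda/t+4\eta\mathbf 1\in\Theta$ and $Q=Q(\theta)$ satisfy

$$
\hat P+tQ\succeq\eta tI,\qquad4\eta I\preceq Q\preceq2I.\tag{8}
$$

Put $H=\sum_i(\lambda_i/t)Q_i[Z]+4\eta I$ and $E=E(\theta)$. We claim that $A_0+tH\succeq0$.

The matrices $P_+-P_+[Z]$ and $Q-H$ vanish on $Z$, and their norms are at most $\eta^{-2}$ and $1$. Since $Z$ covers $\theta$,

$$
\|(\hat P-A_0)z\|\le2\eta^4\|z\|,\qquad\|(Q-H)z\|\le\eta^6\|z\|\qquad(z\in E).\tag{9}
$$

The matrix $A_0\preceq\hat P$ is negative definite on $E$. Hence every $x$ can be written as $z+y$ with $z\in E$ and $y^TA_0E=0$. Moreover $y^TA_0y\ge0$, because $\dim E=r$ and $A_0\succeq-P_-$ has at most $r$ negative eigenvalues.

By the min-max principle applied to $R$, the positive eigenvalues of $T(\theta)$ are at least $\eta/2$. So $z'=T(\theta)^{-1}z\in E$ satisfies

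$$
Qz=-\hat Pz',\qquad\|z'\|\le\frac2\eta\sqrt{\frac2{4\eta}}\,\|z\|\le\eta^{-2}\|z\|.
$$

By (9),

$$
|y^THz|=|y^T(H-Q)z-y^T(\hat P-A_0)z'|\le3\eta^2\|y\|\|z\|.
$$

Combining this with (8), (9) and $H\succeq4\eta I$ gives

$$
x^T(A_0+tH)x\ge t\big[(\eta-3\eta^4)\|z\|^2-6\eta^2\|y\|\|z\|+4\eta\|y\|^2\big]\ge0.
$$

This proves the claim.

The claim says that $A_0+\sum_i\lambda_iQ_i[Z]\succeq-4\eta tI$. The left side has its range in $U$, so it is at least $-4\eta t\Pi_U$. Now (6) follows from $A_i\succeq Q_i[Z]$ and (7). $\square$

### 3.2. Approximation of the negative eigenspaces.

**Lemma 3.3.** *Let $\alpha\in[\eta,1/\eta]^m$, $4\le\kappa\le1/\eta$, $d\le m$ and $J=\lceil25\sqrt\kappa\log(1/\eta)\rceil$. A subspace of dimension at most $r\binom{J+d}{d}$ covers every point of the box*

$$
\alpha_i\le\theta_i\le\kappa\alpha_i\quad(i\le d),\qquad\theta_i=\alpha_i\quad(i>d).
$$

*Proof.* We first extend the spectral projector onto $E(\theta)$ to

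$$
\Omega=\{\theta\in\mathbb C^m:\ \operatorname{Re}\theta_i\ge\eta^2,\ |\theta_i|\le\eta^{-2}\text{ for all }i\}.
$$

For $\theta\in\Omega$, the identity $\sum_iQ_i=I$ gives $\operatorname{Re}Q(\theta)\succeq\eta^2I$ and, by Cauchy–Schwarz, $\|Q(\theta)\|\le\eta^{-2}$. Hence $\|T(\theta)\|\le2\eta^{-4}$. For real $\nu$, the least singular value of $\hat P+\mathrm i\nu Q(\theta)$ is at least

$$
\max\{\eta^2|\nu|,\ \eta^6-\eta^{-2}|\nu|\}\ge\eta^{10}/2.
$$

The first term comes from the imaginary part of $z^*(\hat P+\mathrm i\nu Q(\theta))z$, and the second from the eigenvalues of $\hat P$.

It follows that $(\tau I-T(\theta))^{-1}=(\hat P+\tau Q(\theta))^{-1}Q(\theta)$ has norm at most $2\eta^{-12}$ on the boundary of the half-disk $\operatorname{Re}\tau\ge0$, $|\tau|\le4\eta^{-4}$. Integrating around this boundary, define

$$
S(\theta)=\frac1{2\pi\mathrm i}\oint(\tau I-T(\theta))^{-1}\,d\tau.
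$$

Then $S$ is holomorphic near $\Omega$ and $\|S\|\le\eta^{-17}$ on $\Omega$.

For real $\theta\in\Omega$, $S(\theta)$ is the spectral projector onto $E(\theta)$. Its kernel is $\hat P$-orthogonal to $E(\theta)$, and $\hat P$ is positive definite there. So for $v\in R$,

$$
-\eta\|v\|^2\ge v^T\hat Pv\ge-\|S(\theta)v\|^2.
$$

Both $R$ and $E(\theta)$ have dimension $r$. Therefore each $z\in E(\theta)$ equals $S(\theta)v$ for some $v\in R$ with $\|v\|\le\eta^{-1/2}\|z\|$.

Write a point of the box as $\theta_i=\alpha_i(\kappa b_i+1-b_i)$, where $b_i\in[0,1]$ and $b_i=0$ for $i>d$. Define

$$
\theta_i(\omega)=\alpha_i\Big(b_i\frac{1+\omega}{1-\omega}+(1-b_i)\frac{1-\omega}{1+\omega}\Big),\qquad
\omega_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\rho=\frac{\sqrt\kappa}{\sqrt\kappa+1}.
$$

Then $\theta(0)=\alpha$ and $\theta(\omega_0)=\theta/\sqrt\kappa$. For $|\omega|\le\rho$, both fractions in $\theta_i(\omega)$ have real part at least $1/(2\sqrt\kappa+1)\ge\eta$ and modulus at most $2\sqrt\kappa+1\le1/\eta$. Thus $\theta(\omega)\in\Omega$.

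Expand $S(\theta(\omega))=\sum_jS_j(b)\omega^j$. The difference $\theta(\omega)-\alpha$ vanishes at $\omega=0$ and is affine in $b$. So $S_j$ is a real matrix polynomial of degree at most $j$ in $b_1,\dots,b_d$. Cauchy's estimates give

$$
\Big\|S(\theta/\sqrt\kappa)-\sum_{j\le J}S_j(b)\omega_0^j\Big\|\le\eta^{-17}\sum_{j>J}(1-\kappa^{-1/2})^j\le\eta^{-17}\sqrt\kappa\,e^{-J/\sqrt\kappa}\le\eta^7.
$$

The truncated sum is a polynomial in $b$ with at most $\binom{J+d}{d}$ matrix coefficients. The sum of the images of $R$ under these coefficients covers the box, since $\eta^7\eta^{-1/2}\le\eta^6$. $\square$

**Theorem 3.4.** *There is an absolute constant $C$ such that, for $m\ge2$, $r\ge1$ and $0<\epsilon\le1/2$:*

*(i) $k(r,m,\epsilon)\le r\,(C\log(m/\epsilon))^{2m-2}$;*

*(ii) if also $\epsilon\ge m^{-2}$, then $k(r,m,\epsilon)\le r\exp(C(m/\epsilon)^{1/3}\log^2m)$.*

*Proof.* In each case we apply Lemmas 3.1 and 3.2, taking $Z$ to be the sum of $R$ and subspaces from Lemma 3.3.

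(i) It suffices to cover $\theta/\theta_m$ for $\theta\in\Theta$. The entries of this vector lie in $[\eta,1/\eta]$. Use boxes with $\kappa=4$, $d=m-1$, $\alpha_m=1$, and the other $\alpha_i$ of the form $4^j\eta$. At most $(1+\log_2(1/\eta))^{m-1}$ boxes are needed. Each contributes dimension at most $r(J+1)^{m-1}$, where $J=O(\log(1/\eta))$. Finally, $m(m+1)\le6^{m-1}$.

(ii) Put $s=\lceil(m/\epsilon)^{1/3}\rceil\le m$ and $\kappa=1/(2s\eta)$, so that $4\le\kappa\le1/\eta$. Use boxes with $d=m$ and $\alpha_i=4\eta\kappa^{j_i}$. We can take $j_i=0$ whenever $\theta_i\le2/s$, and at most $s$ entries of a point of $\Theta$ exceed $2/s$. Thus $(1+m\log_2(1/\eta))^s$ boxes suffice. Each contributes dimension at most $r(m+1)^J$. Since $\sqrt\kappa\le\sqrt2\,(m/\epsilon)^{1/3}$ and $1/\eta\le4m^3$, we have $J=O((m/\epsilon)^{1/3}\log m)$. $\square$

**Remark 1.** Independence of $p$ matters. For one fixed $p$, Lemma 3.1 needs (6) only at an optimal multiplier $\lambda$. Put $Q=Q(\lambda+4\eta|\lambda|\mathbf 1)$, and let the columns of $V$ be a $Q$-orthonormal basis of the negative eigenspace of $Q^{-1}P$. Then $A_0=-QVV^TQ$ and $A_i=Q_i[\operatorname{range}V]$ suffice, with dimension at most $mr$. However, this choice requires a dual solution of (SDP) in advance. For $m=1$ the space $\operatorname{range}V=R$ is fixed. Taking $A_1=\Pi_R$ and $A_0=P\Pi_R$ gives $k(r,1,\epsilon)=r$, in line with [16, Theorem 2.4].

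## 4. Lower bounds on the dimension.

All examples have variables $(x,y)$, with one variable $y_i$ for each quadratic constraint and no products between $x$ and $y$. In this section $P$ and $Q_i$ denote the blocks belonging to $x$. They will satisfy $P\preceq0$, $Q_i\succeq0$ and $\sum_iQ_i\succ0$.

Given a splitting of dimension $k$ of the whole problem, define

$$
\mathcal N=\{x:L(x,0)=0\},\qquad h_i(z)=\min_{w\in\mathcal N}(z+w)^TQ_i(z+w).
$$

The space $\mathcal N$ has codimension at most $k$, and $0\le h_i(z)\le z^TQ_iz$. The form $h_i$ is a Schur complement, or shorted operator [1], which also underlies the minimal splittings of [6, 16]. Random vectors below take finitely many values.

**Lemma 4.1.** *(i) For every $y$ and every random vector $z$, there is a $W$ satisfying the matrix constraint of (LowSDP) at $(0,y)$ for which the relaxed objective is at most $f(0,y)+\mathbb E\,z^TPz$, and each relaxed constraint function is at most $g_i(0,y)+\mathbb E\,h_i(z)$.*

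*(ii) If $z_1,z_2,\dots$ are orthonormal with respect to $Q_i$, then $\sum_jh_i(z_j)\le k$.*

*Proof.* (i) Put $\zeta=L(z,0)$ and take $Y=\mathbb E\,\zeta\zeta^T$ in (4). Since $B_0\succeq0$, we have $\zeta^TD_0\zeta\le z^TPz$. Adding an element of $\mathcal N$ to $z$ does not change $\zeta$, so $B_i\succeq0$ gives $\zeta^TD_i\zeta\le h_i(z)$.

(ii) We have $h_i(z)=\|\Pi_UQ_i^{1/2}z\|^2$, where $U$ is the orthogonal complement of $Q_i^{1/2}\mathcal N$ in the range of $Q_i$. The sum is at most $\operatorname{trace}\Pi_U\le k$. $\square$

The first two examples have the form

$$
\min\ x^TPx+p^T(x,y)\qquad\text{s.t.}\quad x^TQ_ix+y_i^2\le1\quad\text{for all }i.\tag{T}
$$

**Lemma 4.2.** *Let $a\ge0$ satisfy $P+Q(a)\succeq0$. Let $z$ be a random vector with $z^T(P+Q(a))z=0$ and $\mu_i:=\mathbb E\,z^TQ_iz\le1$ for all $i$. Every $\epsilon$-accurate splitting of (T) satisfies*

$$
\sum_ia_i\big(\mu_i-\mathbb E\,h_i(z)\big)\le4\epsilon|a|+\sum_ia_i\mu_i^2.\tag{10}
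$$

*Proof.* Take $p=(0,-2a)$. The Lagrangian

$$
f+\sum_ia_ig_i=x^T(P+Q(a))x+\sum_ia_i(y_i-1)^2-2|a|
$$

is convex and at least $-2|a|$. The feasible point $(0,\mathbf 1)$ has value $-2|a|$. So (SDP) is exact and $v_{\rm SDP}=-2|a|$. Also $\max_{\mathcal F}f\le2|a|$, and accuracy gives $v_{\rm low}\ge-2|a|-4\epsilon|a|$.

Put $\sigma_i=\mathbb E\,h_i(z)\le\mu_i$ and $y_i=\sqrt{1-\sigma_i}$. Lemma 4.1(i) gives a feasible point of (LowSDP). Since $2\sqrt{1-\sigma}\ge2-\sigma-\sigma^2$ on $[0,1]$,

$$
v_{\rm low}\le-\sum_ia_i\mu_i-2|a|+\sum_ia_i(\sigma_i+\sigma_i^2).
$$

Comparing the two bounds proves (10). $\square$

### 4.1. A fixed number of constraints.

**Theorem 4.3.** *For each $m\ge2$ there is $\gamma_m>0$ such that $k(r,m,\epsilon)\ge\gamma_m\,r\log^{2m-2}(1/\epsilon)$ for all $r\ge1$ and $0<\epsilon\le1/2$.*

*Proof.* The constants $C_1,C_2,\dots$ below depend only on $m$. Put $d=m-1$, fix an integer $N\ge1$, and let

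$$
\Xi=\{0,\,1/N,\,\dots,\,(N^2-1)/N\}^d.
$$

In (T), take $x=(x_\xi)_{\xi\in\Xi}$ with $x_\xi\in\mathbb R^r$, and

$$
x^TPx=-\Big\|\sum_\xi x_\xi\Big\|^2,\qquad x^TQ_ix=\sum_\xi e^{\xi_i}\|x_\xi\|^2\quad(i\le d),\qquad Q_m=I.
$$

Then $P$ has $r$ negative eigenvalues. Suppose an $\epsilon$-accurate splitting has dimension less than $rN^{2d}$. Then $\mathcal N$ contains a unit vector $w=(w_\xi)$.

For $u\in\mathbb R^d$, put $\rho_\xi(u)=(1+\sum_{i\le d}e^{u_i+\xi_i})^{-1}$. We first find $u$ with

$$
\|u\|_\infty\le C_1N,\qquad\Big\|\sum_\xi\rho_\xi(u)w_\xi\Big\|\ge e^{-C_2N}.\tag{11}
$$

Consider

$$
\varphi(u)=\frac{e^{(u_1+\dots+u_d)/m}}{1+\sum_{i\le d}e^{u_i}}\ \le\ e^{-\|u\|_\infty/m}.
$$

The inequality holds because the maximum of $u_1,\dots,u_d,0$ exceeds their mean by at least $\|u\|_\infty/m$. Applying $1/A=\int_0^\infty e^{-\tau A}\,d\tau$ to the denominator gives Dirichlet's integral

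$$
\hat\varphi(\omega)=\int_{\mathbb R^d}\varphi(u)e^{\mathrm i\omega^Tu}\,du=\prod_{j=1}^m\Gamma(1/m+\mathrm i\omega_j),\qquad\omega_m=-\sum_{j\le d}\omega_j.
$$

The gamma function has no zeros, so Stirling's formula gives $|\hat\varphi|\ge e^{-C_3N}$ on the cube $[-\pi N,\pi N]^d$.

Put $\tilde w_\xi=e^{-\sum_i\xi_i/m}w_\xi$, so that $e^{-N}\le\|\tilde w\|\le1$, and let

$$
F(u)=\sum_\xi\varphi(u+\xi)\tilde w_\xi=e^{\sum_iu_i/m}\sum_\xi\rho_\xi(u)w_\xi.
$$

The functions $e^{-\mathrm i\omega^T\xi}$, $\xi\in\Xi$, are orthogonal on the cube. Plancherel's theorem therefore gives

$$
\int_{\mathbb R^d}\|F(u)\|^2\,du\ge e^{-2C_3N}N^d\|\tilde w\|^2\ge e^{-2(C_3+1)N}.
$$

On the other hand, $\|F(u)\|\le N^de^{(N-\|u\|_\infty)/m}$. For $C_1$ large enough, at least half of the integral thus comes from $\|u\|_\infty\le C_1N$. This proves (11).

Fix this $u$, write $\rho_\xi=\rho_\xi(u)$, and put $a=(\sum_\xi\rho_\xi)(e^{u_1},\dots,e^{u_d},1)$. By Cauchy–Schwarz,

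$$
\Big\|\sum_\xi x_\xi\Big\|^2\le\Big(\sum_\xi\rho_\xi\Big)\sum_\xi\frac{\|x_\xi\|^2}{\rho_\xi}=x^TQ(a)x,
$$

so $P+Q(a)\succeq0$. Equality holds at $z_\xi=\sqrt t\,\rho_\xi b$, where $t>0$ and $b$ is the unit vector along $\sum_\xi\rho_\xi w_\xi$. For this $z$,

$$
z^TQ_iz\le tN^{2d}e^N,\qquad z^TQ_mz-h_m(z)\ge(w^Tz)^2\ge te^{-2C_2N}.
$$

Also $a_m/|a|\ge e^{-C_1N}/m$. Hence, for $\beta=e^{-C_4N}$ with a suitable $C_4$, we have $\mu_i\le t/\beta$, and the left side of (10) is at least $\beta t|a|$.

Take $t=\beta^3/2$. Lemma 4.2 gives $\beta t\le4\epsilon+t^2/\beta^2$, that is, $\epsilon\ge\beta^4/16$. So $k(r,m,\epsilon)\ge rN^{2m-2}$ whenever $\epsilon<e^{-4C_4N}/16$. Choose the largest such $N$, or use $k(r,m,\epsilon)\ge r$ if there is none. $\square$

### 4.2. Many constraints.

The remaining examples are built from rooted trees. Each node $v$ that is not a leaf has a variable $x_v$, and we set $x_v=0$ at leaves. Each edge $vv'$ has a positive weight $\gamma$ and a label $i$, and contributes $\gamma(x_v-x_{v'})^2$ to $x^TQ_ix$. The form $-x^TPx$ is the sum of the squares of the root variables. Thus there is one constraint per label and one negative eigenvalue per tree, and $\sum_iQ_i\succ0$.

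A tree of depth $s$ can have exponentially many edges but few labels, which makes Lemma 4.1(ii) effective. The difficulty is that a test vector supported on one path puts a load of order $s^2$ on the edges leaving that path. We use a code to spread this load over many labels.

**Theorem 4.4.** *If $m^{-2}\le\epsilon\le10^{-3}$, then $K(m,\epsilon)\ge2^{(m/\epsilon)^{1/3}/36}/(4m)$.*

*Proof.* Put $s=\lfloor(m/\epsilon)^{1/3}/6\rfloor$ and $d=\lfloor s/6\rfloor$. If $d=0$, the claim follows from $K\ge1$. Assume $d\ge1$, and let $q=2^b$ be the largest power of two not exceeding $m/s$. Since $s\le m/6$, we have $q\ge4$ and $q-1\ge m/(4s)$. Hence

$$
M:=8+\frac{s^2}{q-1}\le8+\frac1{54\epsilon},\qquad\text{and so}\qquad32M\epsilon<1.\tag{12}
$$

*The code.* By the Gilbert–Varshamov bound [12], a binary linear code of length $s$, dimension $d$ and minimum weight at least $s/4$ exists if $2^d\sum_{j<s/4}\binom sj\le2^s$. The sum is at most $2^{0.82s}$, so such a code $\mathcal C_0$ exists. Order the positions so that the first $d$ determine a codeword.

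Let $V=\mathbb F_2^b$, and let $\mathcal C\subseteq V^s$ consist of the $q^d$ words whose $b$ coordinate rows all lie in $\mathcal C_0$. These words are also determined by their first $d$ symbols. For $\alpha\in V\setminus\{0\}$, the set $\alpha\mathcal C_0=\{(\beta_j\alpha)_j:\beta\in\mathcal C_0\}$ is a subgroup of $\mathcal C$.

We need the following fact: a word $u\in\mathcal C\setminus\alpha\mathcal C_0$ has at least $s/4$ symbols outside $\{0,\alpha\}$. To see this, note that any linear functional $\phi$ on $V$, applied to each symbol, maps $\mathcal C$ into $\mathcal C_0$. If all symbols of $u$ were in $\{0,\alpha\}$, choosing $\phi(\alpha)=1$ would give $u\in\alpha\mathcal C_0$. So some $\phi$ with $\phi(\alpha)=0$ maps $u$ to a nonzero codeword. Its nonzero positions, at least $s/4$ in number, carry symbols outside $\{0,\alpha\}$.

*The trees.* The labels are the $sq\le m$ pairs $(j,v)$ with $1\le j\le s$ and $v\in V$. For each $\alpha\ne0$ and each coset $o+\alpha\mathcal C_0$ in $\mathcal C$, take the tree of prefixes of the words in the coset. An edge that appends $v$ as the $j$th symbol has label $(j,v)$ and weight $s^2$. For each $(j,v)$ with $v\notin\{o_j,o_j+\alpha\}$, also join the root to a new leaf by an edge with label $(j,v)$ and weight $4$.

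This defines an instance of (T) with $r=(q-1)q^d2^{-d}$ negative eigenvalues.

*The multipliers.* For $u\in\mathcal C$, let $a^u$ equal $1/s$ on the labels $(j,u_j)$ and zero elsewhere. We check tree by tree that $P+Q(a^u)\succeq0$. If the coset contains $u$, the path of $u$ contributes $s$ times the sum of $s$ squared differences. This is at least the squared root variable, by Cauchy–Schwarz. Otherwise, the fact applied to $u-o$ gives at least $s/4$ extra edges, each contributing $4/s$ times the squared root variable.

*The test vectors.* In the tree of $\alpha$ and $u+\alpha\mathcal C_0$, let $z_{u,\alpha}$ equal $1-j/s$ at the prefix of $u$ of length $j$. Let it vanish at all other nodes of all trees. Then

$$
z_{u,\alpha}^TQ_{(j,v)}z_{u,\alpha}\ \begin{cases}=1,&v=u_j,\\ \le s^2,&v=u_j+\alpha,\\ =4,&\text{otherwise.}\end{cases}
$$

In particular, $z_{u,\alpha}^T(P+Q(a^u))z_{u,\alpha}=0$.

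Fix $u$, and take $z=z_{u,\alpha}/\sqrt M$ with $\alpha$ uniform on $V\setminus\{0\}$. Then $\mu_i=1/M$ on the support of $a^u$. Elsewhere $\mu_i\le(4+s^2/(q-1))/M\le1$. For an $\epsilon$-accurate splitting of dimension $k$, Lemma 4.2 and (12) give

$$
\frac1s\sum_{j=1}^s\Big(1-\mathbb E_\alpha\,h_{(j,u_j)}(z_{u,\alpha})\Big)\le4M\epsilon+\frac1M<\frac14.\tag{13}
$$

Now fix $j\ge d$ and $v\in V$. If $u_j=v$, then $z_{u,\alpha}$ changes across exactly one edge with label $(j,v)$. Different pairs $(u,\alpha)$ give different edges, because the first $j$ symbols determine $u$. These vectors are therefore $Q_{(j,v)}$-orthonormal. There are $r2^d$ pairs $(u,\alpha)$ in all, so summing Lemma 4.1(ii) over $v$ gives

$$
\mathbb E_{u,\alpha}\,h_{(j,u_j)}(z_{u,\alpha})\le\frac{qk}{r2^d}\qquad(j\ge d).
$$

Every term on the left of (13) is nonnegative, and at least half of the positions have $j\ge d$. If $k\le r2^d/(2q)$, the left side of (13) would have average at least $1/4$ over $u$, a contradiction. Hence

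$$
\frac kr>\frac{2^d}{2q}\ge\frac{2^{(m/\epsilon)^{1/3}/36}}{4m}.\qquad\square
$$

### 4.3. One negative eigenvalue.

The next example uses a single tree. Linear constraints on $y$ leave room for the load on the edges leaving a path, while keeping the range of the objective bounded.

**Theorem 4.5.** *For all sufficiently large $m$, there is a problem (QCQP) with one negative eigenvalue, at most $m$ quadratic constraints, and additional linear constraints, for which every $\epsilon$-accurate splitting with $\epsilon<1/24$ has dimension at least $2^{m^{1/7}/3}$.*

*Proof.* Put $s=\lfloor(m/12)^{1/7}\rfloor$, and let $q$ be a power of two with $s^3\le q<2s^3$. For $u\in\{0,1\}^s$ and $\tau\in\mathbb F_q$, write $u(\tau)=\sum_ju_j\tau^{j-1}$. Two distinct words have equal values at fewer than $s$ points $\tau$.

Give the root one child for each $(\tau,v)\in\mathbb F_q^2$, joined by an edge with label $(\tau,v)$ and weight $4$. Below this child place a complete binary tree of depth $s$. Its edges that append $\beta\in\{0,1\}$ as the $j$th bit have label $(\tau,v,j,\beta)$ and weight $4s^2$. There are $q^2(2s+1)\le12s^7\le m$ labels.

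Let $a^u$ equal $1/(2q)$ on the labels $(\tau,u(\tau))$, equal $1/(2qs)$ on the labels $(\tau,u(\tau),j,u_j)$, and vanish elsewhere. Then $|a^u|=1$.

For each $\tau$, consider the path that enters the child $(\tau,u(\tau))$ and then follows $u$. Let $x_0$ be the root variable and $x_1$ the variable of this child. The path contributes at least

$$
\frac2q(x_0-x_1)^2+\frac2qx_1^2\ge\frac{x_0^2}q
$$

to $x^TQ(a^u)x$. Summing over $\tau$ gives $P+Q(a^u)\succeq0$.

Our problem is

$$
\begin{aligned}
\min\quad&x^TPx+p^T(x,y),\\
\text{s.t.}\quad&x^TQ_ix-y_i\le0,\quad0\le y_i\le4s^2&&\text{for all labels }i,\\
&(a^u)^Ty\le3&&\text{for all }u\in\{0,1\}^s.
\end{aligned}
$$

It has a bounded feasible region, and Slater's condition holds at $x=0$ with $y$ small and positive. For $p=(0,a^u)$, the Lagrangian with multiplier $a^u$ is $x^T(P+Q(a^u))x\ge0$. Thus (SDP) is exact with value $0$, and $\max_{\mathcal F}f\le3$.

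Let $z_u$ equal $1$ at the root. On each of the $q$ paths of $u$, let it equal $(1-j/s)/2$ at depth $j\ge0$ of the binary tree. Let it vanish elsewhere. Then $z_u^TQ_iz_u$ is:

- equal to $1$ on the support of $a^u$;
- equal to $4$ for the other labels $(\tau,v)$;
- at most $s^2$ for the labels $(\tau,u(\tau),j,1-u_j)$;
- zero for all remaining labels.

Consequently $z_u^TQ(a^u)z_u=1$, and for $u'\ne u$,

$$
z_u^TQ(a^{u'})z_u\le2+s\cdot\frac{s^2}{2q}\le3.
$$

So $y_i=h_i(z_u)$ satisfies all the linear constraints. By Lemma 4.1(i), $v_{\rm low}\le-1+\sum_ia^u_ih_i(z_u)$. An $\epsilon$-accurate splitting must therefore satisfy

$$
\sum_ia_i^u\big(1-h_i(z_u)\big)\le3\epsilon<\frac18\qquad\text{for every }u.\tag{14}
$$

Fix $\tau$ and $j>s/2$. Group the words $u$ by their last $s-j$ bits and by the label $i=(\tau,u(\tau),j,u_j)$. There are at most $2q\cdot2^{s-j}$ groups, and within each the vectors $z_u$ are $Q_i$-orthonormal. By Lemma 4.1(ii),

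$$
\mathbb E_u\,h_{(\tau,u(\tau),j,u_j)}(z_u)\le2qk\,2^{-j}.
$$

If $k\le2^{s/2}/(4q)$, this is at most $1/2$. The labels with $j>s/2$ carry at least a quarter of the mass of $a^u$, and all terms in (14) are nonnegative. The left side of (14) would then have average at least $1/8$, a contradiction. Hence $k>2^{s/2}/(8s^3)$, which exceeds $2^{m^{1/7}/3}$ for large $m$. $\square$

**Remark 2.** Theorems 4.3 and 4.4 remain true if (LowSDP) is strengthened by all the RLT constraints

$$
b^TWb\le(l+u)\,b^TL(x,y)-lu,\qquad b\in\mathbb R^k,
$$

where $[l,u]$ is the range of $b^TL(x,y)$ on $\mathcal F$. It suffices to check the point used in Lemma 4.2.

Write $b^TL(x,y)=\alpha^Tx+\beta^Ty$ and $G=\mathbb E\,zz^T$. The feasible region of (T) is symmetric, so $l=-u$ and the constraint reads $\alpha^TG\alpha+(\beta^Ty)^2\le u^2$. Put $\xi=G\alpha/\sqrt{\alpha^TG\alpha}$, or $\xi=0$ if $G\alpha=0$. Then $\xi\xi^T\preceq G$, so $\xi^TQ_i\xi\le\mu_i\le1$. Hence $(\xi\sin\phi,\,y\cos\phi)\in\mathcal F$ for every $\phi$. Maximizing the linear form over $\phi$ gives the required inequality.

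**Remark 3.** Lifting other functions of the same $k$ forms, such as higher-degree monomials, does not help. Let $W$ stand for $\Phi(L(x,y))$, where $\Phi$ is any map into a Euclidean space, and restrict $(x,y,W)$ to the convex hull of this graph. Replace $f$ and each $g_i$ by any convex functions of $(x,y,W)$ that underestimate them on the whole graph.

Take $W=\mathbb E\,\Phi(L(\pm z,y))$ with an independent uniform sign. Jensen's inequality, applied with $z$ for the objective and with the minimizer $z+w$ defining $h_i(z)$ for the $i$th constraint, proves Lemma 4.1(i) again. All three lower bounds therefore hold for this larger class.

## 5. Conclusion.

With two or more quadratic constraints, a matrix variable of order $r$ cannot keep the relaxation of Zhou and Deng close to the classical SDP bound for all data. For fixed $m$, enlarging its order by a factor $\Theta(\log^{2m-2}(1/\epsilon))$ is sufficient, and in the worst case necessary, for relative error $\epsilon$ over all linear terms. At fixed small $\epsilon$, the best factor valid for all $r$ grows as $\exp(m^{1/3+o(1)})$. This gives a worst-case reason to reserve such relaxations for problems with few quadratic constraints.

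The lower bounds concern relaxations that lift one set of linear forms and convexify each function separately. They do not cover arbitrary conic formulations or the size of a branch-and-bound tree. For $r=1$ and fixed small $\epsilon$, our bounds place $\log k(1,m,\epsilon)$ between orders $m^{1/7}$ and $m^{1/3}\log^2m$, and the exact exponent remains open.
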